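# The exact gain from interaction in locally private density estimation under adversarial losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much interaction between data holders can improve the minimax rate of density estimation under $\alpha$-local differential privacy. The adversarial loss is arbitrary, and the density ranges over an arbitrary centred convex class. We first prove that if fully interactive mechanisms attain the rate $(n\alpha^2)^{-s}$, then a non-interactive mechanism attains $(n\alpha^2)^{-\Phi(s)}$ up to logarithmic terms, where
$$\Phi(s)=\max\left\{\frac{2s}{3},\ \frac{s(1-s)}{2-3s}\right\}.$$
Next, we show that every non-interactive exponent between $\Phi(s)$ and $s$ occurs. Together, these results determine all possible pairs of interactive and non-interactive polynomial rates.

## 1 Introduction

This paper compares interactive and non-interactive privacy mechanisms for nonparametric density estimation. We begin with the setting and with what is known.

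**Adversarial losses.** Let $X_1,\dots,X_n$ be i.i.d. with an unknown density $f$ on $[0,1]^d$, belonging to a known class $\mathcal F$. A class $\mathcal G$ of discriminators defines the loss
$$d_{\mathcal G}(f,f')=\sup_{g\in\mathcal G}\left|\int (f-f')g\right|.$$
Examples include the $\mathbb L_p$ distances, the 1-Wasserstein distance, maximum mean discrepancies, Sobolev losses and neural network distances.

**Local privacy and interaction.** In a *non-interactive* mechanism, each individual sends one randomized message without seeing the others. In a *sequential* mechanism, this message may depend on earlier ones. In a *fully interactive* mechanism, individuals post finitely many public messages in any order, and may speak several times.

A mechanism is $\alpha$-locally differentially private if changing one datum multiplies the probability of any event concerning the transcript $Z$ by at most $e^\alpha$. Message spaces are standard Borel. Public randomness is allowed and is part of $Z$. We write $\mathcal Q^{\rm ni}_\alpha$ and $\mathcal Q^{\rm int}_\alpha$ for the non-interactive and fully interactive private mechanisms, and set
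$$\rho_n(\mathcal F,\mathcal G,\mathcal Q)=\inf_{Q\in\mathcal Q}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\mathbb E\big[d_{\mathcal G}(\hat f,f)\big],\qquad N=n\alpha^2 .$$
Estimators take their values in $\mathcal F$, which affects the risk by a factor of at most two.

**Rates with and without interaction.** In the classical density problems, interaction does not improve the polynomial rate. See Duchi et al. (2018) for Sobolev classes, Butucea et al. (2020) for Besov classes, and Rohde and Steinberger (2020) for one linear functional over a convex class.

Our starting point is the work of Albert et al. (2024). For Sobolev densities of smoothness $\beta$ and Sobolev discriminators of smoothness $\delta\ne d$, they obtain the rate $\max\{N^{-(\beta+\delta)/(2\beta+2d)},N^{-1/2}\}$. They raise the possibility of faster interactive rates in density estimation and exclude it for their classes. Liu et al. (2026) reach the same conclusion at $\delta=d$, including for fully interactive mechanisms.

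For general learning problems, the gain in sample size can be exponential (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020; Joseph et al., 2020). Polynomial gains are known for testing and for the quadratic functional (Berrett and Butucea, 2020; Butucea et al., 2023). The closest separation is due to Acharya et al. (2022). For suitable block-sparse means, which form a non-convex model, they show that removing interaction raises the sample size to the power $3/2$. The closest general comparison we know of is that of Krieg et al. (2024). They determine the largest gain from adaption and randomization for *noiseless* linear measurements on symmetric convex sets.

**The exact trade-off.** We determine the possible gain for all adversarial losses and all centred convex classes. The answer is given by the function
$$\Phi(s)=\begin{cases}2s/3&\text{if } 0<s\le 1/3,\\[2pt] \dfrac{s(1-s)}{2-3s}&\text{if } 1/3\le s\le 1/2.\end{cases}$$
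A problem with interactive exponent $s$ and non-interactive exponent $s'$ exists if and only if $\Phi(s)\le s'\le s$.

The main difficulty is the second branch of $\Phi$, which uses the interactive rate at sample sizes much larger than $n$. We optimize a non-interactive procedure over a choice of basis. The optimality conditions then produce a hypercube of densities that is hard for every interactive mechanism. The optimization is in the spirit of the factorization mechanisms of Edmonds et al. (2020) and Nikolov and Tang (2024). Its analysis borrows the variational method of Lewis (1979) and Figiel and Tomczak-Jaegermann (1979), and the averaging argument behind Pisier's K-convexity estimate (Pisier, 1989).

Section 2 states the results. Section 3 builds the non-interactive procedure, and Section 4 contains the main proofs. Auxiliary lemmas are proved in Appendix A. Appendix B shows that convexity without centring is not enough.

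Throughout, $\alpha\in(0,A]$, $|\cdot|$ is the Euclidean norm, and $\xi$ is a standard Gaussian vector. The letters $c,C$ denote positive constants whose values may change and which depend only on the parameters listed in the relevant theorem.

## 2 Results over centred convex classes

### 2.1 Centred classes

Let $\kappa\ge1$. We call a class of densities $\mathcal F$ *$\kappa$-centred* if it is convex, closed in $\mathbb L_1$, and contains a density $f_0$ such that
$$f_0+\frac{f-f'}{\kappa}\in\mathcal F\qquad\text{for all }f,f'\in\mathcal F. \tag{1}$$
The only assumption on the discriminators is that each is square integrable against $f_0$.

For example, let $\|\cdot\|_B$ be a lower semicontinuous seminorm and let $L>1$. The densities satisfying $\|f-1\|_B\le R$ and $f\le L$ form a centred class, with $f_0=1$ and $\kappa=\max\{L,L/(L-1)\}$. This covers bounded densities in Hölder, Sobolev and Besov balls, with isotropic, anisotropic or mixed smoothness. For the isotropic balls of Albert et al. (2024), boundedness is automatic when $\beta>d/2$.

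### 2.2 Upper bound for non-interactive mechanisms

**Theorem 2.1.** *Let $\mathcal F$ be $\kappa$-centred, let $\mathcal G$ be a class of discriminators, and let $s\in(0,1/2]$. Assume that*
$$\rho_n(\mathcal F,\mathcal G,\mathcal Q^{\rm int}_\alpha)\le C_0\,(n\alpha^2)^{-s}\qquad\text{for all $n$ such that }n\alpha^2\ge1. \tag{2}$$
*Then, whenever $N=n\alpha^2\ge2$,*
$$\rho_n(\mathcal F,\mathcal G,\mathcal Q^{\rm ni}_\alpha)\le
\begin{cases}C\,N^{-2s/3}&\text{if } s\le1/3,\\[2pt] C\,N^{-\frac{s(1-s)}{2-3s}}\log^6N&\text{if } s>1/3,\end{cases}$$
*where $C$ depends only on $A,\kappa,C_0$ and $s$.*

The proof is in Section 4.6. The mechanism uses no public randomness. We make no claim about its computational cost, and the logarithmic power is not optimized.

### 2.3 Optimality

**Theorem 2.2.** *Let $d\ge1$, $s\in(0,1/2]$ and $s'\in[\Phi(s),s]$. There exist a $2$-centred class $\mathcal F$ and a class $\mathcal G$ of functions bounded by one such that, for all $\alpha\in(0,A]$ and $N=n\alpha^2\ge2$,*
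$$cN^{-s}\le\rho_n(\mathcal F,\mathcal G,\mathcal Q^{\rm int}_\alpha)\le CN^{-s}\log N,$$
$$cN^{-s'}\le\rho_n(\mathcal F,\mathcal G,\mathcal Q^{\rm ni}_\alpha)\le CN^{-s'}\log N .$$
*The constants depend only on $A,s,s'$. The interactive upper bound is attained by a sequential mechanism with three rounds.*

The proof is in Section 4.7. To combine the two theorems, fix $\alpha$ and define
$$s^{\rm int}=\liminf_{n\to\infty}\frac{-\log\rho_n(\mathcal F,\mathcal G,\mathcal Q^{\rm int}_\alpha)}{\log n},$$
and likewise $s^{\rm ni}$. We exclude the trivial case where $d_{\mathcal G}$ vanishes on $\mathcal F$. A two-point argument (Lemmas 4.1 and 4.2) then gives $s^{\rm int}\le1/2$. Since $\Phi$ is continuous, we obtain the following description.

**Corollary 2.1.** *As $\mathcal F$ ranges over centred classes and $\mathcal G$ over classes of discriminators, the set of pairs $(s^{\rm int},s^{\rm ni})$ with $s^{\rm int}>0$ is exactly*
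$$\{(s,s')\ ;\ 0<s\le 1/2,\ \ \Phi(s)\le s'\le s\}.$$
*The set is the same if only sequential interaction is allowed.*

In particular, $\Phi(1/2)=1/2$, so the parametric exponent never requires interaction. Every smaller positive exponent can require it. The difference $s-\Phi(s)$ is largest at $s=1/3$, where the two rates are $N^{-1/3}$ and $N^{-2/9}$. Thus interaction increases the exponent by at most $1/9$.

## 3 Construction of the non-interactive procedure

In this section, $\mathcal F$ is $\kappa$-centred and (2) holds. By (1), every $f\in\mathcal F$ satisfies $f\le(1+\kappa)f_0$. We take $\mu=f_0\,dx$ as reference measure and identify $f$ with $f/f_0$. We write $\langle v,h\rangle=\int vh\,d\mu$, including for vector-valued $v$.

The set $H=(\mathcal F-\mathcal F)/\kappa$ is symmetric, convex and weakly compact in $\mathbb L_2(\mu)$, and
$$1+H\subset\mathcal F\subset1+\kappa H,\qquad \|h\|_\infty\le1\quad(h\in H).$$
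On $\operatorname{span}H$, let $\|h\|_H$ be the gauge of $H$, and let $\|h\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle g,h\rangle|$.

The *budget* of a group of $n'$ individuals is $n'\alpha^2$. For each real $K\ge1$, assumption (2) provides a mechanism with budget in $[K,(1+A^2)K]$ and an estimator with risk at most $2C_0K^{-s}$. We call them the *reference procedure at budget $K$*.

Our estimator first forms a list of $e^{Ck}$ candidates and then selects one of them. Longer lists contain better candidates but make selection harder.

### 3.1 Gaussian release mechanism

All our mechanisms are built from the following Gaussian version of the Euclidean randomizer of Duchi et al. (2018).

**Lemma 3.1.** *Let $v$ be a measurable map into a Euclidean space, with $|v|\le b$. A group with budget $K$ can release, privately and without interaction, a vector $\bar Y$ such that, for every convex function $F$,*
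$$\mathbb E\,F\big(\bar Y-\langle v,f\rangle\big)\le\mathbb E\,F\big(C_A\,b\,K^{-1/2}\xi\big).$$

The proof is in Appendix A.1. We say that the group *releases $v$*.

### 3.2 Selection in a list

The reference procedures constrain both $\mathcal F$ and $\mathcal G$.

**Lemma 3.2.** *For every $K\ge1$:*

1. *$\mathcal F$ is covered by at most $e^{C\sqrt K}$ balls for $d_{\mathcal G}$, of radius $CK^{-s}$ and with centres in $\mathcal F$.*
2. *There is a map $v$ into a Euclidean space, with $|v|\le1$, such that each $g\in\mathcal G$ admits a vector $u_g$ with*
$$|u_g|\le CK^{1/2-s},\qquad \sup_{h\in H}|\langle g-u_g\cdot v,h\rangle|\le CK^{-s}.$$

Fix a finite set $\mathcal G_0\subset\mathcal G$, and write $\mathbf f=(\langle g,f\rangle)_{g\in\mathcal G_0}$. The second point, combined with the minimum distance rule of Yatracos (1985), gives a selection procedure.

**Proposition 3.1.** *Let $1\le k\le N$. There is a release by a group with budget at least $N/3$ with the following property. Given any random list of at most $e^{Ck}$ vectors $z_j\in\mathbb R^{\mathcal G_0}$, independent of the release, one can select $\hat z$ such that*
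$$\mathbb E|\hat z-\mathbf f|_\infty\le3\,\mathbb E\min_j|z_j-\mathbf f|_\infty+C(N/k)^{-s}.$$

The proofs are in Sections 4.2 and 4.3. The released function does not depend on the list, so no interaction is needed.

### 3.3 Construction of the list

For $s\le1/3$, the net of Lemma 3.2 suffices. For $s>1/3$, the list must depend on the data.

View $\mathcal G_0$ as a set of linear forms on $\operatorname{span}H$, and suppose that they span a space of dimension $D\ge1$. Arrange $D$ independent ones in a column $\tau^0$. A *basis* is a vector of functions $\tau=S\tau^0$, with $S$ an invertible matrix. Each $g\in\mathcal G_0$ has coordinates $y_g\in\mathbb R^D$, defined by $\langle g,h\rangle=y_g\cdot\langle\tau,h\rangle$ for $h\in H$. Set
$$\|z\|_\tau=\max_{g\in\mathcal G_0}|y_g\cdot z|,\qquad \ell(\tau)=\mathbb E\|\xi\|_\tau .$$
Thus $\ell(\tau)$ is the loss caused by standard Gaussian errors in the coordinates $\langle\tau,f\rangle$.

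For $u\in\mathbb L_2(\mu;\mathbb R^D)$, let
$$w(u)=\mathbb E\sup_{h\in H}\xi\cdot\langle u,h\rangle,\qquad \|u\|_{\rm op}=\sup_{\|h\|_2\le1}|\langle u,h\rangle|.$$
We define a seminorm on this space by
$$\mathcal C(\tau)=\inf\left\{\frac{\sup_x|v(x)|}{\sqrt N}+\frac{w(u)}{k}+\frac{\|u'\|_{\rm op}}{\sqrt k}\ ;\ \tau=v+u+u'\right\}. \tag{3}$$
When $\mathcal C(\tau)\le1$, the part $v$ can be released with noise of order one. The other two parts can be guessed, to within $C\ell(\tau)$, from a list of $e^{Ck}$ values. The central step is to show that a good basis exists.

**Proposition 3.2.** *Assume $s>1/3$, $N\ge2$ and $1\le k\le\sqrt N$. There is a basis $\tau$ with $\mathcal C(\tau)=1$ and*
$$\ell(\tau)\le C\,N^{1-3s}\,k^{4s-2}\log^6N,$$
*where $C$ does not depend on $\mathcal G_0$.*

The proof is in Section 4.5.

## 4 Main proofs

### 4.1 Information bounds

We use the standard product form of a transcript (see, for instance, Duchi and Rogers, 2019). Let $\nu$ be the law of $Z$ when all data equal a fixed point $x_0$. Grouping the likelihood ratios of the messages by sender gives
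$$Q(dz\mid x_1,\dots,x_n)=\prod_{i=1}^nq_i(z,x_i)\,\nu(dz),\qquad e^{-\alpha}\le q_i\le e^{\alpha}. \tag{4}$$
The bounds hold because $q_i(\cdot,x)$ is the likelihood ratio when only the $i$-th datum is moved from $x_0$ to $x$.

Let $M_f$ be the law of $Z$ under $f$. Put $\chi_i=(q_i-1)/(e^\alpha-1)$, so that $|\chi_i|\le1$, and define
$$\mathcal E_f(h)=\frac1n\sum_{i=1}^n\mathbb E_f\big[\langle\chi_i(Z,\cdot),h\rangle^2\big]\le\|h\|_2^2 .$$

**Lemma 4.1.** *For a private mechanism with budget $K\ge1$ and any densities $f,f'$:*

1. *$\operatorname{KL}(M_f,M_{f'})\le e^{4A}K\,\mathcal E_f(f-f')$.*
2. *If the mechanism is non-interactive, then $\mathcal E_f\le e^A\mathcal E_1$.*
3. *There is a probability measure $\bar M$ such that $M_f\le e^{C\sqrt K}\bar M$ for all $f\le1+\kappa$.*

The next lemma states the methods of Le Cam and Assouad in the form we need. For a sign vector $\sigma$, let $\sigma^a$ be obtained by flipping coordinate $a$.

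**Lemma 4.2.** *Consider a mechanism and an estimator with risk at most $R$ on $\mathcal F$.*

1. *If $f,f'\in\mathcal F$ and $\operatorname{KL}(M_f,M_{f'})\le1/2$, then $d_{\mathcal G}(f,f')\le4R$.*
2. *Let $f_\sigma\in\mathcal F$ for $\sigma\in\{\pm1\}^m$. Draw $\sigma$ uniformly, then $Z\sim M_{f_\sigma}$, then a fresh sample $\sigma'$ from the posterior law of $\sigma$ given $Z$. Then $\mathbb E\,d_{\mathcal G}(f_\sigma,f_{\sigma'})\le2R$. Moreover,*
$$\frac1m\sum_{a=1}^m\mathbb E\operatorname{KL}(M_{f_\sigma},M_{f_{\sigma^a}})\le\frac12\quad\Longrightarrow\quad\sum_{a=1}^m\mathbb E[1-\sigma_a\sigma'_a]\ge\frac m2 .$$

Both lemmas are proved in Appendix A.

### 4.2 Proof of Lemma 3.2

Use the reference procedure at budget $K$, and let $R=2C_0K^{-s}$.

1. Suppose that $f_1,\dots,f_J\in\mathcal F$ have pairwise distances greater than $4R$. The events $\{d_{\mathcal G}(\hat f,f_j)\le2R\}$ are disjoint, and the $j$-th has $M_{f_j}$-probability at least $1/2$. By Lemma 4.1(3), $J\le2e^{C\sqrt K}$. A maximal such family is the required net.

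2. Regard $\bar v(x):(i,z)\mapsto\chi_i(z,x)$ as an element of the separable space $\mathbb L_2$ for $i$ uniform and $z\sim M_1$. Then $|\bar v|\le1$ and $\mathcal E_1(h)=|\langle\bar v,h\rangle|^2$. Choose a finite-dimensional orthogonal projection $v$ of $\bar v$ with $\int|\bar v-v|\,d\mu\le K^{-1/2}$. Since $\|h\|_\infty\le\|h\|_H$,
$$\mathcal E_1(h)^{1/2}\le|\langle v,h\rangle|+K^{-1/2}\|h\|_H .$$

   For nonzero $h\in\operatorname{span}H$, let $h'$ be $h$ divided by a large constant times $\|h\|_H+\sqrt K|\langle v,h\rangle|$. Then $1+h'\in\mathcal F$, and $\operatorname{KL}(M_1,M_{1+h'})\le1/2$ by Lemma 4.1(1). Lemma 4.2(1) gives
$$\|h\|_{\mathcal G}\le CK^{-s}\big(\|h\|_H+\sqrt K\,|\langle v,h\rangle|\big). \tag{5}$$

   By the Hahn–Banach theorem, the form $(h,\langle v,h\rangle)\mapsto\langle g,h\rangle$ extends to all pairs $(h,z)$, with bound $CK^{-s}(\|h\|_H+\sqrt K|z|)$. Define $u_g$ by writing its value at $(0,z)$ as $u_g\cdot z$. Its value at $(h,0)$ is then $\langle g-u_g\cdot v,h\rangle$. This proves both inequalities. ∎

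### 4.3 Proof of Proposition 3.1

Take $v$ and $(u_g)$ from Lemma 3.2 with $K=N/k$, and let the group release $v$. Estimate $\langle g,f\rangle$ by
$$\hat m(g)=\langle g,1\rangle+u_g\cdot(\bar Y-\langle v,1\rangle).$$
The bias is at most $C(N/k)^{-s}$. By Lemma 3.1, the centred error is subgaussian with parameter at most $C(N/k)^{-s}/\sqrt k$.

Condition on the list. For each pair of its elements, choose a discriminator at which their sup-norm distance is attained. Call the resulting set $\mathcal G_1$. It has at most $e^{Ck}$ elements, so
$$\Delta=\max_{g\in\mathcal G_1}|\hat m(g)-\langle g,f\rangle|\qquad\text{satisfies}\qquad \mathbb E\Delta\le C(N/k)^{-s}.$$

Let $\hat z$ minimize $\max_{g\in\mathcal G_1}|z(g)-\hat m(g)|$ over the list. For every $j$, the choice of $\mathcal G_1$ gives
$$|\hat z-z_j|_\infty\le2\big(|z_j-\mathbf f|_\infty+\Delta\big).$$
The triangle inequality concludes the proof. ∎

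### 4.4 From Gaussian correlations to a hard hypercube

The proof of Proposition 3.2 will produce nonlinear maps from Gaussian space into $H$ and $\pm\mathcal G$. Pisier's averaging argument makes them almost linear at a logarithmic cost. Its proof is recalled in Appendix A.4.

**Lemma 4.3.** *Let $\mathcal K$ be a closed symmetric convex subset of the ball of radius $b$ in a separable Hilbert space. Let $F:\mathbb R^D\to\mathcal K$ be measurable, and set $F_a=\mathbb E[\xi_aF(\xi)]$. For integers $r\ge1$ and $m\le D$, there are points $F^\sigma\in\mathcal K$, indexed by $\sigma\in\{\pm1\}^m$, such that for uniform $\sigma$,*
$$\mathbb E\Big\|F^\sigma-\lambda\sum_{a\le m}\sigma_aF_a\Big\|^2\le b^24^{-r},\qquad\lambda=\frac{1}{r\sqrt{2\pi}} .$$

We deduce the following consequence of (2).

**Lemma 4.4.** *Let $h:\mathbb R^D\to H$ and $g:\mathbb R^D\to\pm\mathcal G_0$ be measurable. Set $h_a=\mathbb E[\xi_ah(\xi)]$ and $g_a=\mathbb E[\xi_ag(\xi)]$. Assume that the matrix $(\langle g_a,h_{a'}\rangle)_{a,a'\le m}$ is diagonal, with diagonal entries at least $\omega>0$. Assume also that, for some $K\ge1$,*
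$$\frac1m\sum_{a\le m}\langle\chi,h_a\rangle^2\le\frac9K\qquad\text{whenever }|\chi|\le1. \tag{6}$$
*Then $m\omega\le CK^{-s}\log^2(2mK)$.*

*Proof.* Let $B=2mK$ and $r=\lceil C_1\log B\rceil$, for a large constant $C_1$. Lemma 3.2(2), applied at budget $B^{2/s}$, gives a finitely valued map $\tilde g$ such that
$$\|\tilde g(\xi)\|_2\le CB^{1/s},\qquad\sup_{h'\in H}|\langle g(\xi)-\tilde g(\xi),h'\rangle|\le CB^{-2}. \tag{7}$$
Apply Lemma 4.3 to $h$ and to $\tilde g$. We obtain points $h^\sigma\in H$ and points $\tilde g^\sigma$ in the symmetric convex hull of the range of $\tilde g$.

Run the reference procedure at budget $K$ on $f_\sigma=1+h^\sigma$. The difference $h^\sigma-h^{\sigma^a}$ equals $2\lambda\sigma_ah_a$ plus two remainders, each of mean square norm at most $4^{-r}$. By Lemma 4.1(1) and (6),
$$\frac1m\sum_a\mathbb E\operatorname{KL}(M_{f_\sigma},M_{f_{\sigma^a}})\le C(\lambda^2+K4^{-r})\le\frac12$$
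if $C_1$ is large. Let $\sigma'$ be as in Lemma 4.2(2). That lemma and (7) give
$$\mathbb E\langle\tilde g^\sigma,h^\sigma-h^{\sigma'}\rangle\le CK^{-s}+CB^{-2}. \tag{8}$$

Both $\sigma$ and $\sigma'$ are uniform. By the Cauchy–Schwarz inequality, replacing the three points in (8) by their linear approximations changes the left side by at most $CB^{1/s}2^{-r}$. This is at most $C/K$ if $C_1$ is large.

Next, $h_a\in H$ because $\mathbb E|\xi_a|\le1$. By (7), replacing each $\tilde g_a$ by $g_a$ therefore costs at most $Cm^2B^{-2}\le C/K$. Since $\langle g_a,h_{a'}\rangle=0$ for $a\ne a'$, we are left with
$$\lambda^2\sum_{a\le m}\langle g_a,h_a\rangle\,\mathbb E[1-\sigma_a\sigma'_a]\le CK^{-s}.$$
By Lemma 4.2(2), the left side is at least $\lambda^2m\omega/2$. ∎

### 4.5 Proof of Proposition 3.2

**Step 1: an optimal basis.** The three terms in (3) each dominate a positive multiple of the seminorm $\sup_{h\in H}|\langle\cdot,h\rangle|$. Hence $S\mapsto\mathcal C(S\tau^0)$ is a norm on $D\times D$ matrices. Moreover, $\ell(S\tau^0)=\mathbb E\|S^{-1}\xi\|_{\tau^0}$ tends to infinity as $S$ approaches a singular matrix. The scale-invariant product $\ell(\tau)\,\mathcal C(\tau)$ thus has a minimizer $\tau$ with $\mathcal C(\tau)=1$. Write $\ell=\ell(\tau)$.

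The norm $\|\cdot\|_\tau$ is differentiable almost everywhere. Its gradient $y(\xi)$ is the coordinate vector of some $g(\xi)\in\pm\mathcal G_0$. Define
$$P=\ell^{-1}\,\mathbb E[y(\xi)\xi^\top].$$
Since $y(\xi)\cdot\xi=\|\xi\|_\tau$, we have $\operatorname{tr}P=1$. For every orthogonal matrix $O$,
$$\operatorname{tr}(O^\top P)\le\ell^{-1}\mathbb E\|O\xi\|_\tau=1.$$
The nuclear norm of $P$ therefore equals its trace, so $P$ is symmetric and positive semidefinite.

For any matrix $S$ and small $\eta>0$, optimality and the triangle inequality for $\mathcal C$ give
$$\mathbb E\|(I+\eta S)^{-1}\xi\|_\tau\,\big(1+\eta\,\mathcal C(S\tau)\big)\ge\ell .$$
Differentiating at $\eta=0$ yields $\operatorname{tr}(S^\top P)\le\mathcal C(S\tau)$.

**Step 2: duality.** By the Hahn–Banach theorem, the form $S\tau\mapsto\operatorname{tr}(S^\top P)$ extends to a form on $\mathbb L_2(\mu;\mathbb R^D)$ dominated by $\mathcal C$. It is continuous, since $\mathcal C(u)\le\|u\|_2$. It is thus represented by some $\psi=(\psi_1,\dots,\psi_D)$ satisfying
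$$\langle\tau_{a'},\psi_a\rangle=P_{aa'},\qquad\int u\cdot\psi\,d\mu\le\mathcal C(u)\quad\text{for all }u. \tag{9}$$

Let
$$\Theta=\int\frac{\psi\psi^\top}{|\psi|}\,d\mu,\qquad\Gamma=\int\psi\psi^\top d\mu,$$
with $0/0=0$. Apply (9) to $u=\psi/|\psi|$, which is bounded by one. Apply it also to $u=\Gamma^{-1/2}\psi$, with a pseudo-inverse, for which $\|u\|_{\rm op}\le1$. We obtain
$$\operatorname{tr}\Theta=\int|\psi|\,d\mu\le N^{-1/2},\qquad\operatorname{tr}\Gamma^{1/2}\le k^{-1/2}. \tag{10}$$

Now consider the set of all $(\mathbb E[\xi_ah(\xi)])_{a\le D}$, with $h:\mathbb R^D\to H$ measurable. It is the continuous linear image of a bounded closed convex subset of a Hilbert space, so it is convex and weakly compact. Its support function is $w$. Since $\mathcal C\le w/k$, inequality (9) places $k\psi$ in this set. Hence, for some such $h$,
$$k\psi_a=\mathbb E[\xi_ah(\xi)],\qquad a\le D. \tag{11}$$

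In particular, $\psi_a\in\operatorname{span}H$. On this space, $g_a=\mathbb E[\xi_ag(\xi)]$ acts as $\ell\sum_{a'}P_{a'a}\tau_{a'}$. Therefore
$$\langle g_a,\psi_{a'}\rangle=\ell\,(P^2)_{aa'} . \tag{12}$$

**Step 3: a subspace that is hard to observe.** Let $p_1\ge\dots\ge p_D$ be the eigenvalues of $P$. They sum to one, and $\sum_j 1/(j\log^2(2j))<\infty$. Hence some $j$ satisfies $p_j\ge c/(j\log^2(2j))$.

Within the span of the first $j$ eigenvectors of $P$, keep the vectors orthogonal to the first $\lfloor j/3\rfloor$ eigenvectors of both $\Theta$ and $\Gamma$. They form a subspace $E$ of dimension $m$, with $j/3\le m\le j$. By (10), every unit vector $z\in E$ satisfies
$$z^\top P^2z\ge\frac{c}{m^2\log^4(2m)},\qquad z^\top\Theta z\le\frac{3}{m\sqrt N},\qquad z^\top\Gamma z\le\frac{9}{km^2}. \tag{13}$$
For $|\chi|\le1$, two applications of the Cauchy–Schwarz inequality give
$$\langle\chi,z\cdot\psi\rangle^2\le\min\big\{(z^\top\Theta z)\operatorname{tr}\Theta,\ z^\top\Gamma z\big\}\le\frac{9}{m\max\{N,km\}} .$$

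Rotate the coordinates so that the first $m$ axes span $E$ and diagonalize the quadratic form $P^2$ on $E$. Identities (11) and (12) are preserved. Taking the supremum over unit vectors $z\in E$ gives
$$\sum_{a\le m}\langle\chi,\psi_a\rangle^2\le\frac{9}{m\max\{N,km\}}. \tag{14}$$

**Step 4: conclusion.** Set
$$t=\max\{1,m/k\},\qquad K=t^2\max\{N,km\}.$$
Multiply the map $h$ of (11) by $m/(tk)\le1$. It still takes values in $H$, and now $h_a=(m/t)\psi_a$. Inequality (14) becomes (6). By (12) and (13), Lemma 4.4 applies with
$$\omega=\frac{c\,\ell}{m\,t\log^4(2m)}.$$
Since $K\le m^3N$, we conclude that
$$\ell\le C\log^6(2mN)\;t^{1-2s}\max\{N,km\}^{-s}. \tag{15}$$
We distinguish two cases.

*Case 1:* $m\le N/k$. Then $t\le N/k^2$, and (15) gives $\ell\le CN^{1-3s}k^{4s-2}\log^6N$.

*Case 2:* $m=xN/k$ with $x>1$. Then $t=xN/k^2$, and (15) gives
$$\ell\le Cx^{1-3s}\log^6(2xN^2)\,N^{1-3s}k^{4s-2}.$$
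Because $s>1/3$, the supremum over $x>1$ is at most $CN^{1-3s}k^{4s-2}\log^6N$. ∎

### 4.6 Proof of Theorem 2.1

By (5), $\mathcal F$ has diameter at most $C$, so we may assume $n\ge2$. Split the individuals into two groups, each with budget at least $N/3$.

By Lemma 3.2(1), $\mathcal F$ has a finite $1/N$-net. For each pair of net points, put into $\mathcal G_0$ a discriminator attaining their distance up to $1/N$. Then $d_{\mathcal G}\le d_{\mathcal G_0}+5/N$ on $\mathcal F$.

Given $\hat z\in\mathbb R^{\mathcal G_0}$, let $\hat f$ be the net point whose vector of means is nearest to $\hat z$ in sup norm. It satisfies $d_{\mathcal G}(\hat f,f)\le2|\hat z-\mathbf f|_\infty+6/N$. Applying Proposition 3.1 to the second group, we get
$$\mathbb E\,d_{\mathcal G}(\hat f,f)\le6\,\mathbb E\min_j|z_j-\mathbf f|_\infty+C(N/k)^{-s} \tag{16}$$
for any list of at most $e^{Ck}$ vectors computed from the first group. If $\mathcal G_0$ vanishes on $H$, a list with one element is exact. Otherwise there are two cases.

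**Case 1:** $s\le1/3$. Take $k=N^{1/3}$. As the list, use the net of Lemma 3.2(1) with $K=N^{2/3}$. Both terms of (16) are at most $CN^{-2s/3}$.

**Case 2:** $s>1/3$. Take $k=N^{(1-2s)/(2-3s)}\in[1,N^{1/3}]$, and let $\tau$ be given by Proposition 3.2. Write $\tau=v+u+u'$ with
$$|v|\le2\sqrt N,\qquad w(u)\le2k,\qquad\|u'\|_{\rm op}\le2\sqrt k .$$
The first group releases $v$. By Lemma 3.1, $\mathbb E\|\bar Y-\langle v,f\rangle\|_\tau\le C\ell(\tau)$.

We recall the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand, 1991, Section 3.3). For a bounded set $T\subset\mathbb R^D$, a norm $\|\cdot\|$ and $\varepsilon>0$:

- $T$ is covered by at most $2\exp\big(C(\mathbb E\sup_{x\in T}\xi\cdot x)^2/\varepsilon^2\big)$ Euclidean balls of radius $\varepsilon$.
- The Euclidean unit ball is covered by at most $2\exp\big(C(\mathbb E\|\xi\|)^2/\varepsilon^2\big)$ balls of radius $\varepsilon$ for $\|\cdot\|$.

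By the first inequality, $\{\langle u,h\rangle;h\in H\}$ is covered by $e^{Ck}$ Euclidean balls of radius $\sqrt k$. Since $|\langle u',h\rangle|\le2\sqrt k$, the same centres with radius $3\sqrt k$ cover $\{\langle u+u',h\rangle;h\in H\}$. By the second inequality, this last set is covered by $e^{Ck}$ balls of radius $\ell(\tau)$ for $\|\cdot\|_\tau$. Call their centres $x_j$, and define
$$z_j(g)=\langle g,1\rangle+y_g\cdot\big(\bar Y-\langle v,1\rangle+\kappa x_j\big).$$
Writing $f=1+\kappa h$ with $h\in H$, we see that
$$\min_j|z_j-\mathbf f|_\infty\le\|\bar Y-\langle v,f\rangle\|_\tau+\kappa\,\ell(\tau).$$
By (16) and Proposition 3.2, the risk is at most
$$CN^{1-3s}k^{4s-2}\log^6N+C(N/k)^{-s}.$$
For our choice of $k$, both powers of $N$ equal $N^{-s(1-s)/(2-3s)}$. Both releases were fixed in advance, so the mechanism is non-interactive. ∎

### 4.7 Proof of Theorem 2.2

The example is a convex, multiscale version of the block-sparse model of Acharya et al. (2022). All unit cubes are isomorphic as probability spaces, so we work on $[0,1]^2$ with Lebesgue measure.

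Since $\Phi(s)\le s'\le s$, we can write
$$s'=s\,\frac{1+\gamma}{1+2\gamma},\qquad0\le\gamma\le\min\{1,\,1/s-2\}. \tag{17}$$
Let $(\epsilon_b)_{b\ge1}$ be the Rademacher functions on $[0,1]$, and set
$$\mathcal F=\Big\{1+\sum_{b\ge1}\theta_b(x)\epsilon_b(y)\ ;\ \sum_b\|\theta_b\|_\infty\le1\Big\}.$$
This class is closed, convex and symmetric about $1$, hence $2$-centred.

For each level $T\in\{1,2,4,\dots\}$, put $k=\lceil T^\gamma\rceil$ and $\lambda_T=T^{-s(1+\gamma)}$. Split $[0,1]$ into equal intervals $I_1,\dots,I_k$. For each block $b$ with $T\le b<2T$, define
$$e_{b,i}(x,y)=\mathbf 1_{I_i}(x)\epsilon_b(y),\qquad h_{b,\sigma}=\sum_{i\le k}\sigma_ie_{b,i}\quad(\sigma\in\{\pm1\}^k).$$
Let $\mathcal G$ consist of all the functions $\lambda_Th_{b,\sigma}$. Note that $1+h_{b,\sigma}\in\mathcal F$.

**Lower bounds.** Fix a mechanism and a level $T$. The functions $\sqrt k\,e_{b,i}$ are orthonormal. By Bessel's inequality, some block $b$ at this level satisfies
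$$\sum_{i\le k}\mathcal E_1(e_{b,i})\le\frac1{kT}. \tag{18}$$
Averaging over signs, we find $\sigma$ with $\mathcal E_1(h_{b,\sigma})\le1/(kT)$. Moreover, $d_{\mathcal G}(1,1+h_{b,\sigma})=\lambda_T$. Take the smallest level with $T^{1+\gamma}\ge CN$. By Lemmas 4.1(1) and 4.2(1), the risk is at least $\lambda_T/4\ge cN^{-s}$.

Suppose now that the mechanism is non-interactive, and put $f_\sigma=1+h_{b,\sigma}$. By Lemma 4.1(1–2) and (18),
$$\frac1k\sum_{i\le k}\operatorname{KL}(M_{f_\sigma},M_{f_{\sigma^i}})\le\frac{CN}{k^2T}.$$
Take the smallest level with $T^{1+2\gamma}\ge2CN$. Since
$$d_{\mathcal G}(f_\sigma,f_{\sigma'})=\frac{\lambda_T}k\sum_i(1-\sigma_i\sigma'_i),$$
Lemma 4.2(2) shows that the risk is at least $\lambda_T/4\ge cN^{-s'}$.

**Reduction of the upper bounds to blocks.** Set $v_b=\sqrt k\,(e_{b,i})_{i\le k}$ and $\vartheta_b=\langle v_b,f\rangle$. With $T$ denoting the level of $b$,
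$$|v_b|=\sqrt k,\qquad\sum_b|\vartheta_b|\le1,\qquad d_{\mathcal G}(f,f')\le\sup_b\lambda_T|\vartheta_b-\vartheta'_b| .$$

Fix $\eta\in(0,1/2)$. Levels with $\lambda_T<\eta$ contribute at most $2\eta$ to the loss. At each of the $O(\log(1/\eta))$ other levels, put $\delta=\eta/\lambda_T\le1$.

It suffices to estimate all the corresponding $\vartheta_b$ to within $\delta$, with probability at least $1-\eta$. We then output the first element of a fixed countable dense subset of $\mathcal F$ that matches all estimates to within $2\delta$, or the density $1$ if there is none. Its risk is at most $5\eta$.

Let $\Lambda=C\log(1/\eta)$. By Lemma 3.1, a release of $v$ with budget $K$ has an error $\zeta$ such that, for each fixed $z$,
$$|z\cdot\zeta|\le|z|\,\sup|v|\,\sqrt{\Lambda/K} \tag{19}$$
except with probability $2e^{-c\Lambda}$. We use (19) a number of times that is polynomial in $1/\eta$, always conditionally on earlier rounds. For $C$ large, all these inequalities hold with probability at least $1-\eta$. Every release uses a fresh group with budget at least one, so rounding group sizes costs only a constant factor.

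**Non-interactive upper bound.** Apply (19) to each coordinate. A release of $v_b$ with budget $\Lambda k^2/\delta^2$ then estimates $\vartheta_b$ to within $\delta$. Doing this for every block of level $T$ costs
$$\Lambda k^2T\delta^{-2}\le C\Lambda\,T^{1+2\gamma}\delta^{-1/s'}=C\Lambda\,\eta^{-1/s'}.$$
The total budget is $C\Lambda^2\eta^{-1/s'}$. Solving for $\eta$ gives risk at most $CN^{-s'}\log N$.

**Interactive upper bound.** We first screen the blocks, using the two-step estimate of a squared norm from Butucea et al. (2023). Let $\delta'=\delta/10$ and $K=\Lambda k/\delta'^2$.

In the first round, a group with budget $K$ releases $v_b$. This gives $\tilde\vartheta_b=\vartheta_b+\zeta$, with $|\zeta|_\infty\le\delta'$ and $|\zeta\cdot\vartheta_b|\le\delta'|\vartheta_b|$.

In the second round, a group with budget $K$ releases the scalar function $\tilde\vartheta_b\cdot v_b$. This function is bounded by the known quantity $\sqrt k|\tilde\vartheta_b|_\infty\le\sqrt k(|\vartheta_b|+\delta')$. The result $W_b$ therefore satisfies
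$$\big|W_b-|\vartheta_b|^2\big|\le2\delta'|\vartheta_b|+\delta'^2 .$$

Select block $b$ if $W_b>\delta^2/2$. An unselected block has $|\vartheta_b|\le\delta$, and we estimate it by zero. A selected block has $|\vartheta_b|\ge\delta/2$, so at most $\min\{T,2/\delta\}$ blocks are selected at level $T$. In the third round, we estimate up to that many selected blocks, each with budget $\Lambda k^2/\delta^2$.

Since $\min\{T,1/\delta\}\le T^{1-\gamma}\delta^{-\gamma}$, the cost of level $T$ is at most
$$C\Lambda\,\delta^{-2}\big(kT+k^2T^{1-\gamma}\delta^{-\gamma}\big)\le C\Lambda\,T^{1+\gamma}\delta^{-2-\gamma}\le C\Lambda\,\eta^{-1/s}.$$
The last step uses $2+\gamma\le1/s$, from (17). Summing over the levels and solving for $\eta$ gives risk at most $CN^{-s}\log N$. ∎

## A Complementary proofs

### A.1 Proof of Lemma 3.1

Let $\theta=\tanh(\alpha/2)$. An individual holding $x$ draws $W$ with density
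$$1+\theta\,\frac{|v(x)|}{b}\operatorname{sign}(w\cdot v(x))$$
with respect to the standard Gaussian law. The individual sends $Y=b\sqrt{\pi/2}\,W/\theta$.

The likelihood ratios are at most $(1+\theta)/(1-\theta)=e^\alpha$, and $\mathbb E[Y\mid X]=v(X)$. Multiplying $W$ by an independent uniform sign makes it standard Gaussian.

Let $\bar Y$ be the mean of the $n'$ messages, and let $\sigma_i$ be independent uniform signs. Symmetrization gives
$$\mathbb EF(\bar Y-\mathbb E\bar Y)\le\mathbb EF\Big(\frac2{n'}\sum_i\sigma_iY_i\Big)=\mathbb EF\Big(\frac{b\sqrt{2\pi}}{\theta\sqrt{n'}}\,\xi\Big).$$
Finally, $\theta\ge c_A\alpha$, and $\mathbb EF(u\xi)$ is nondecreasing in $u\ge0$. ∎

### A.2 Proof of Lemma 4.1

By (4), $M_f$ has density $m_f=\prod_i\langle q_i,f\rangle$ with respect to $\nu$. We use the inequalities $\log(1+u)\ge u-u^2/(1+u)$ and $e^\alpha-1\le\alpha e^A$.

1. Let $u_i=\langle q_i,f'\rangle/\langle q_i,f\rangle-1$. Then $\mathbb E_fu_i=0$, because $(1+u_i)m_f$ is the density of the transcript when only $X_i$ is drawn from $f'$. Hence
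$$\operatorname{KL}(M_f,M_{f'})\le\sum_i\mathbb E_f\frac{u_i^2}{1+u_i}\le e^{2A}\sum_i\mathbb E_f\langle q_i-1,f-f'\rangle^2\le e^{4A}K\,\mathcal E_f(f-f').$$

2. Here $\chi_i$ depends only on the public randomness and the $i$-th message. Their joint law under $f$ is at most $e^\alpha$ times their law under $1$.

3. Let $j=\lceil\sqrt K\rceil$, and let $\hat\mu$ be the empirical measure of $j$ independent points. With these points drawn from $\mu$, define $\bar m(z)=\mathbb E\prod_i\hat\mu(q_i(z,\cdot))$. By (4), this is a probability density.

   Fix $z$ and $f\le1+\kappa$. Changing the law of the points to $f\mu$ and applying Jensen's inequality gives
$$\log\bar m(z)\ge-j\log(1+\kappa)+\sum_i\mathbb E_f\log\hat\mu(q_i).$$
   Under this law, $\hat\mu(q_i)$ has mean $\langle q_i,f\rangle$ and variance at most $e^{2A}\alpha^2/j$. The logarithmic inequality yields $\mathbb E_f\log\hat\mu(q_i)\ge\log\langle q_i,f\rangle-e^{4A}\alpha^2/j$. Therefore
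$$\log(m_f/\bar m)\le j\log(1+\kappa)+e^{4A}K/j\le C\sqrt K.\qquad∎$$

### A.3 Proof of Lemma 4.2

1. The triangle inequality gives $2R\ge d_{\mathcal G}(f,f')\,(1-\operatorname{TV}(M_f,M_{f'}))$. By Pinsker's inequality, the total variation is at most $1/2$.

2. The pairs $(\sigma,Z)$ and $(\sigma',Z)$ have the same law, so the first claim follows from the triangle inequality. For the second, convexity of total variation gives
$$\mathbb E[\sigma_a\sigma'_a]=\mathbb E\big[\mathbb E[\sigma_a\mid Z]^2\big]\le\mathbb E\big|\mathbb E[\sigma_a\mid Z]\big|\le\mathbb E\operatorname{TV}(M_{f_\sigma},M_{f_{\sigma^a}}).$$
   By the inequalities of Pinsker and Jensen, the average over $a$ is at most $1/2$. ∎

### A.4 Proof of Lemma 4.3

Bernstein's inequality states that $|p'(0)|\le2r\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $r$. By the Hahn–Banach theorem, there is a signed measure $\varrho$ on $[-1/2,1/2]$, of total variation at most one, with $\int p\,d\varrho=p'(0)/(2r)$ for all such $p$. With $\xi'$ standard Gaussian, set
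$$\tilde F(x)=\int\mathbb E\,F\big(ux+\sqrt{1-u^2}\,\xi'\big)\,\varrho(du)\in\mathcal K.$$
This operation multiplies the $j$-th Hermite component of $F$ by $\int u^j\varrho(du)$. The factor is $1/(2r)$ for $j=1$, zero for the other $j\le r$, and at most $2^{-r}$ in absolute value for $j>r$. By orthogonality,
$$\mathbb E\Big\|\tilde F(\xi)-\frac1{2r}\sum_{a\le D}\xi_aF_a\Big\|^2\le b^24^{-r}.$$
Let $F^\sigma$ be the conditional mean of $\tilde F(\xi)$ given that $\xi_1,\dots,\xi_m$ have signs $\sigma$. Jensen's inequality and $\mathbb E|\xi_a|=\sqrt{2/\pi}$ give the result. ∎

## B Why the class must be centred

We give a convex class of densities bounded by two for which $s^{\rm int}\ge1/3$ and $s^{\rm ni}=0$. It uses a tree search, as in the separations of Joseph et al. (2020).

Take one complete binary tree of each depth $L\ge1$. Attach distinct Rademacher functions $\epsilon_w$ to the non-root nodes. For a leaf $v$ at depth $L$, let $h_v$ be the average of the $L$ functions on its path. Set
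$$\mathcal F=\Big\{1+\sum_vp_vh_v\ ;\ p_v\ge0,\ \sum_vp_v\le1\Big\},\qquad\mathcal G=\{\epsilon_v\ ;\ v\text{ a leaf}\}.$$
The coefficients $\int f\epsilon_w$ are nonnegative and sum to at most one. They are nonincreasing along paths, and are at most $1/L$ in the tree of depth $L$.

**With interaction.** Fix $\eta\in(0,1/2)$, and start from the roots of the trees of depth at most $1/\eta$. Estimate the coefficients of their children to within $\eta$. Continue below a node only if its estimate exceeds $2\eta$.

If all estimates are accurate, at most $4/\eta$ nodes are examined, and every unexamined leaf has coefficient at most $3\eta$. By Lemma 3.1, a budget $C\eta^{-3}\log(1/\eta)$ thus gives risk $C\eta$.

**Without interaction.** By Bessel's inequality, the tree of depth $L$ has sibling leaves $v,v'$ with $\mathcal E_1(\epsilon_v-\epsilon_{v'})\le2^{2-L}$. The densities $1+h_v$ and $1+h_{v'}$ differ by $(\epsilon_v-\epsilon_{v'})/L$ and are at distance $1/L$.

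Lemmas 4.1(1–2) and 4.2(1) do not use centring. Applied with $L=\lceil C\log N\rceil$, they show that the risk is at least $c/\log N$.
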